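# Competing with the best covering vector in Lemke's method for completely-Q P₀-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change of covering vector can reduce the iteration count of Lemke's method from exponential to linear, but finding a good vector is a problem of its own. Let $T(M)$ be the infimum, over all fixed or random covering vectors chosen independently of $q$, of the worst-case expected number of iterations on the linear complementarity problems LCP$(q,M)$. We give one randomized algorithm that solves every rational problem with a completely-$Q$ $P_0$-matrix, in particular with a $P$-matrix, in expected time at most $T(M)+1$ times a polynomial in the input length. The algorithm is given neither a good vector nor $T(M)$. We apply it to a relaxation of the $n$-step property within the same matrix class.

## 1. Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,M)$ asks for vectors $w,z$ with

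$$w=q+Mz,\qquad w\ge0,\qquad z\ge0,\qquad w^Tz=0.$$

Deciding whether they exist is NP-complete [4]. One way to identify tractable cases is to show that Lemke's method [11] is fast for every $q$ once its covering vector is suited to $M$.

The choice of vector can be decisive. Take the lower triangular matrix with ones on the diagonal and twos below it. The all-ones vector can require exponentially many iterations [13], whereas $(3,9,\dots,3^n)$ never requires more than $n$. The latter is an *$n$-step vector*, of the kind studied by Pang and Chandrasekaran [15]. Chu [3] extended this notion to degenerate matrices, and Adler, Cottle and Pang [1] gave further conditions of the same type.

Such a result becomes an algorithm only when the vector is available. For a $P$-matrix with a strict $n$-step vector, one can be found by linear programming, through the connection with hidden Minkowski matrices [12, 14, 15]. That route depends on the special form of the $n$-step inequalities, and [3] ends by noting that its own hypotheses may be hard to verify. For a vector that is good for some other reason, there may be no usable description at all.

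We show that, for completely-$Q$ $P_0$-matrices, the existence of a good vector is enough. Suppose that some fixed or random covering vector makes Lemke's method stop within $T$ expected iterations for every $q$. Then one algorithm, which sees only the rational data $(q,M)$, finds an exact solution in expected time $T+1$ times a polynomial in the input length (Theorem 16). The unknown vector may be irrational or badly scaled, its distribution need not be computable, and variables may enter and leave the basis repeatedly along its paths. Within this class, therefore, every polynomial pivot bound of this kind yields an expected polynomial-time algorithm, whatever its proof.

The algorithm runs Lemke's method with a random covering vector. If the run is too long, it picks one of the visited bases at random and uses a row of its inverse as a cutting plane in the space of covering vectors. A comparison of volumes shows that this cut is unlikely to discard a good vector.

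The closest earlier result is that of E.-Nagy and Végh [8]. They solve sufficient LCPs in time linear in the best handicap attainable by row scaling, up to a polynomial factor, by turning failed interior point runs into cuts. Their good scalings form a convex set, and a failure exhibits a violated inequality. Here only an iteration count is assumed, and a cut is valid only with high probability. Changing the sampling distribution after an overlong pivot path is an idea of Kelner and Spielman [10]. Counting pivots along a random ray by surface area follows Dadush and Hähnle [7].

Section 2 collects the background. Section 3 expresses iterations as crossings of cones and proves the comparison of volumes. Section 4 gives the algorithm and the main theorem. Section 5 applies the algorithm to a relaxed $n$-step property.

## 2. Background

### 2.1. Preliminaries

We write $\mathbf 1$ for the all-ones vector, $A_{\alpha\beta}$ for a submatrix, $A_{\cdot j}$ for a column, and $\operatorname{pos}A$ for the cone generated by the columns of $A$. The empty determinant is $1$. Throughout, $n\ge2$. The following matrix classes are used; see [6].

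- $\mathbf P$ ($\mathbf P_0$): all principal minors are positive (nonnegative).
- $\mathbf Q$: LCP$(q,M)$ is solvable for every $q$.
- $\overline{\mathbf Q}$ (completely-$Q$): every principal submatrix is in $\mathbf Q$.

If $M\in\mathbf P$, then LCP$(q,M)$ has a unique solution, which is continuous and piecewise linear in $q$. In particular $\mathbf P\subseteq\mathbf P_0\cap\overline{\mathbf Q}$. If $M\in\mathbf P_0$, then $M_\varepsilon=M+\varepsilon I$ is in $\mathbf P$ for all $\varepsilon>0$.

**Theorem 1** ([5]). *$M\in\overline{\mathbf Q}$ if and only if every nonzero $z\ge0$ has an index $k$ with $z_k>0$ and $(Mz)_k>0$.*

We also need the approximate barycentric spanners of Awerbuch and Kleinberg, with linear programming as their optimization oracle.

**Proposition 2** ([2]). *Given rational inequalities describing a full-dimensional polytope $K\subset\mathbb R^n$, one can compute in polynomial time a nonsingular matrix $V$ whose columns are vertices of $K$ and such that $\|V^{-1}x\|_\infty\le2$ for all $x\in K$.*

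### 2.2. Lemke's method and the best covering vector

Applied to LCP$(x,M)$ with covering vector $p>0$, Lemke's method pivots in the system

$$w-Mz-pz_0=x,\qquad w,z,z_0\ge0. \tag{1}$$

If $x\ge0$, it stops at once with the basis $I$. Otherwise an initial pivot makes $z_0$ basic. Each subsequent iteration starts from an *almost complementary* feasible basis, consisting of $z_0$ and one variable from each of $n-1$ pairs $\{w_j,z_j\}$. The method stops with a complementary basis when $z_0$ leaves.

We break ties lexicographically, except that $z_0$ leaves whenever it is eligible. Then no basis is repeated, and $z_0>0$ at the start of each iteration. If $M\in\overline{\mathbf Q}$, the method reaches a complementary feasible basis for every $x$ and every $p>0$ [6, Chapter 4]. Let $\nu(x,p)$ be the number of iterations, not counting the initial pivot.

A vector $p>0$ is an *extended $n$-step (ENS) vector* for $M$ if $p_\alpha\in\operatorname{pos}M_{\alpha\alpha}$ for all $\alpha$ [3, Theorem 8].

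**Theorem 3** ([3]). *If $p$ is an ENS vector for $M$, then $M\in\overline{\mathbf Q}$ and $\nu(x,p)\le\operatorname{rank}M$ for all $x$.*

The next quantity is the best bound that any theorem of this form could give, even with randomization.

**Definition 4.** For $M\in\overline{\mathbf Q}$, let

$$T(M)=\inf_p\ \sup_{x\in\mathbb R^n}\ \mathbb E\,\nu(x,p),$$

where the infimum is over all random vectors $p$ with values in $\mathbb R^n_{++}$, including constant ones.

## 3. Walls and crossing numbers

### 3.1. Iterations as crossings

For an index set $\alpha$ and an index $i\notin\alpha$, define the vector $a=a(\alpha,i)$ by

$$a^Ty=\det\begin{bmatrix}M_{\alpha\alpha}&y_\alpha\\ M_{i\alpha}&y_i\end{bmatrix}\qquad(y\in\mathbb R^n). \tag{2}$$

Let $C$ consist of the $n-1$ columns $-M_{\cdot j}$ ($j\in\alpha$) and $I_{\cdot j}$ ($j\notin\alpha\cup\{i\}$). Then $\det(C,y)=\pm a^Ty$.

**Definition 5.** If $a\ne0$, the cone $W(\alpha,i)=\operatorname{pos}C$ is a *wall*, with *normal* $a$. Walls with different labels $(\alpha,i)$ are counted separately. The ray $(x,p)$ *crosses* the wall at $\lambda>0$ if $a^Tp\ne0$ and $x+\lambda p\in W(\alpha,i)$. We write $c(x,p)$ for the number of walls crossed, and $c_{\mathcal W}(x,p)$ for the number crossed in a given set $\mathcal W$ of walls.

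The crossed walls correspond exactly to the almost complementary feasible bases $(C,-p)$ of (1) with $z_0>0$. Thus the iterations of Lemke's method start at distinct crossed walls.

Call $x$ *generic for $p$* if it lies in no proper subspace spanned by columns of $(I,-M,-p)$. Almost every $x$ is generic. For such $x$, every feasible basis of (1) is nondegenerate. It therefore remains a nondegenerate feasible basis when $M$ is replaced by $M_\varepsilon$ with $\varepsilon>0$ small.

**Lemma 6.** *If $M\in\mathbf P_0\cap\overline{\mathbf Q}$, $p>0$, and $x$ is generic for $p$, then $c(x,p)=\nu(x,p)$.*

*Proof.* We must show that every crossed wall is visited. Take the bases visited for $M$, including the terminal one, and form their basic solutions for $M_\varepsilon$. Join consecutive solutions by segments, and attach the initial ray, on which $z=0$.

Every point of this path satisfies (1) for $M_\varepsilon$ and has $w^Tz=0$. Along the path, $z_0$ takes every value in $[0,\infty)$. Since LCP$(x+z_0p,M_\varepsilon)$ has a unique solution for each $z_0$, the path contains all solutions of (1) for $M_\varepsilon$ with $w^Tz=0$.

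A crossed wall gives such a solution with exactly $n$ positive coordinates, one of which is $z_0$. Points of the path other than its vertices have $n+1$ positive coordinates. The solution is therefore a vertex, and its support is a visited basis. □

### 3.2. Size estimates

From now on $M\in\overline{\mathbf Q}$, and $M$ and $q$ are integral. Rational data can be brought to this form by positive scalar multiples, which do not change $T(M)$.

Let $U\ge1$ be the largest absolute value of an entry of $M$ or $q$. Let $H=2^L$ be the least power of two with $H\ge(8nU)^n$. Then $L$ is polynomial in the input length, and $H\ge64n^2$. An integer matrix of order at most $n$ with entries bounded by $U$ has determinant at most $(nU)^n\le H/(32n)$ in absolute value. In particular, every wall normal is an integer vector with $\|a\|_1<H$.

By Cramer's rule, whether $(x,p)$ crosses a wall is decided by the signs of $n+1$ determinants: that of $(C,-p)$, and those obtained by replacing one of its columns by $x$. Call these the *test functions*. Each is linear in $x$, linear in $p$, or bilinear in $(x,p)$. There are at most $H$ walls and at most $H$ test functions in all.

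**Lemma 7.** *Let $x\ge-H^2\mathbf 1$ and $p>0$.*

(i) *Every crossing of the ray $(x,p)$ occurs at some $\lambda\le H^2/\min_jp_j$.*

(ii) *If $x_j\ge H^4$, then replacing $x_j$ by any other value that is at least $H^4$ does not change $c(x,p)$.*

*Proof.* Let $y=x+\lambda p=w-Mz$ be a crossing point in $W(\alpha,i)$, written in terms of the generators of that wall. Let $\gamma$ be the support of $z$.

Suppose $\gamma\ne\emptyset$. By Theorem 1, no nonzero $u\ge0$ has $M_{\gamma\gamma}u\le0$. By the theorem of the alternative, the polyhedron $\{d\ge0: M_{\gamma\gamma}^Td\ge\mathbf 1\}$ is nonempty. A vertex $d$ has $\|d\|_1<H$, so

$$0<\|z\|_1\le d^TM_{\gamma\gamma}z_\gamma=-d^Ty_\gamma<H^3 .$$

In particular $y$ has a negative coordinate. If instead $\gamma=\emptyset$, then $y_i=0$. In both cases $y$ has a nonpositive coordinate, which proves (i).

In both cases we also have $\|Mz\|_\infty<H^4$. If $x_j\ge H^4$, then $w_j=y_j+(Mz)_j>0$, so $j\notin\alpha\cup\{i\}$. The replacement in (ii) changes only $w_j$, which stays positive. Thus the same wall is still crossed, and (ii) follows by symmetry. □

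Below, *rounding* means rounding each coordinate down to a multiple of $H^{-3}$, and signs take values in $\{-,0,+\}$.

**Lemma 8.** *Consider $r$ functions of $m$ variables, each affine in every single variable. Let $u$ have independent coordinates, each uniform on an interval of length one. The probability that rounding $u$ changes the sign of any of the functions is at most $rm/H^3$.*

*Proof.* Round one coordinate at a time. With the other coordinates fixed, a function is either constant or has one root. Its sign can change only if the coordinate lies in the half-open grid interval containing that root. This has probability at most $H^{-3}$. □

**Definition 9.** A random vector $p>0$ is *$t$-good* if

$$\mathbb E\,c(x+h,p)\le t\qquad\text{for all }x\ge-H^2\mathbf 1,$$

where $h$ is uniform on $[0,1]^n$ and independent of $p$.

The next result removes any dependence on the scaling of $p$. It replaces a real vector by a short one with the same signs on a family of integer linear forms, in the spirit of Frank and Tardos [9].

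**Proposition 10.** *If a $t$-good random vector exists, then there is a $(t+1)$-good random vector with values in $[H^{-9n},1]^n$.*

*Proof.* Let $p$ be $t$-good, and let $X=H^{-3}\mathbb Z^n\cap[-H^2,H^4+1]^n$. Fix a point of $X$ as the first argument of a test function and multiply by $H^3$. The result is either a constant or an integer linear form $b^Tp$ with $\|b\|_\infty\le H^8$.

For each form so obtained, impose $b^Tv\ge1$, $b^Tv=0$ or $b^Tv\le-1$, according to the sign of $b^Tp$. Impose also $v\ge\mathbf 1$. A large multiple of $p$ satisfies these conditions, so they define a polyhedron with a vertex. By Cramer's rule, its coordinates are at most $n!H^{8n}\le H^{9n}$.

Choose one vertex for each of the finitely many sign patterns, and divide it by $H^{9n}$. This defines a random vector $\tilde p\in[H^{-9n},1]^n$ with

$$c(y,\tilde p)=c(y,p)\qquad(y\in X). \tag{3}$$

Now let $x\ge-H^2\mathbf 1$. By Lemma 7(ii), we may assume $x\le H^4\mathbf 1$. Then the rounding of $x+h$ lies in $X$. For any fixed direction, Lemma 8 shows that this rounding changes the expected crossing number by at most $H\cdot Hn/H^3\le1/2$. Applying this to both $p$ and $\tilde p$, and using (3), gives $\mathbb E\,c(x+h,\tilde p)\le t+1$. □

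### 3.3. Comparing two directions

The following estimate is the basis of the algorithm. Suppose that rays in direction $d$ cross few walls. A ray in a random direction $g$ may still cross many, but almost all of those are much closer to being parallel to $d$ than to $g$.

**Proposition 11.** *Let $V\in[0,1]^{n\times n}$ satisfy $V\mathbf 1\ge\delta\mathbf 1$, where $0<\delta\le1$. Let $d=Vv$ with $\|v\|_\infty\le2$. Let $x\ge-H^2\mathbf 1$, let $\eta>0$, and let $\mathcal W$ be a set of walls. Take independent uniform vectors*

$$h\in[0,1]^n,\qquad \xi\in[1,2]^n,\qquad \zeta\in\Big[1-\frac1{2n},\,2+\frac1{2n}\Big]^n,$$

*and put $g=V\xi$. The expected number of walls in $\mathcal W$ that are crossed by $(x+h,g)$ and whose normals satisfy*

$$|a^Td|\ge\eta\,|a^Tg| \tag{4}$$

*is at most*

$$1+\frac{11n}{\eta}\int_{H^{-2}}^{H^2/\delta}\mathbb E\,c_{\mathcal W}(x+\lambda V\zeta+h,\ d)\,\frac{d\lambda}{\lambda}.$$

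*Proof.* Put $\lambda_0=H^{-2}$ and $\lambda_1=H^2/\delta$. We have $\delta\mathbf 1\le g\le2n\mathbf 1$. By Lemma 7(i), no crossing occurs beyond $\lambda_1$.

A crossing before $\lambda_0$ forces $|a^T(x+h)|\le2n\lambda_0\|a\|_1$. For a given wall, this has probability at most $4n\lambda_0\|a\|_1/\|a\|_\infty\le4n^2/H^2$. These crossings contribute at most $1$ in total.

Now fix $h$ and a wall $W$ with normal $a$. Let $\pi$ be the probability, over $\xi$, that $W$ is crossed at some $\lambda\in[\lambda_0,\lambda_1]$ and (4) holds. Let $\pi'(\lambda)$ be the probability, over $\zeta$, that $(x+h+\lambda V\zeta,d)$ crosses $W$. It suffices to prove

$$\pi\le\frac{11n}{\eta}\int_{\lambda_0}^{\lambda_1}\pi'(\lambda)\,\frac{d\lambda}{\lambda}, \tag{5}$$

since we can then sum over $\mathcal W$ and average over $h$.

We may assume $\pi>0$, so that $a^Td\ne0$. Rescale $a$ so that $b=V^Ta$ has Euclidean length one. The polyhedron

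$$F=\{y: x+h+Vy\in W\}$$

lies in the hyperplane $b^Ty=s$, where $s=-a^T(x+h)$. Let $A(\lambda)$ be the $(n-1)$-dimensional volume of $F\cap\lambda[1,2]^n$.

A crossing at $\lambda$ means that $\xi=y/\lambda$ for some $y\in F$. The map $(y,\lambda)\mapsto y/\lambda$ on $F\times(0,\infty)$ has Jacobian $|s|\lambda^{-n-1}$. At a crossing that satisfies (4), we have $|s|/\lambda=|b^T\xi|\le|b^Tv|/\eta$. Therefore

$$\pi\le\frac{|b^Tv|}{\eta}\int_{\lambda_0}^{\lambda_1}A(\lambda)\lambda^{-n}\,d\lambda. \tag{6}$$

For fixed $\lambda$, consider the prism

$$\Big\{\,y/\lambda-\theta v:\ y\in F\cap\lambda[1,2]^n,\ \ 0<\theta\le\frac1{4n}\Big\}.$$

Its volume is $|b^Tv|A(\lambda)\lambda^{1-n}/(4n)$. It lies in the cube from which $\zeta$ is drawn, and that cube has volume $(1+1/n)^n<11/4$. If $\zeta=y/\lambda-\theta v$ is in the prism, then

$$x+h+\lambda V\zeta+\lambda\theta d=x+h+Vy\in W,$$

so the ray in direction $d$ crosses $W$. Hence

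$$\pi'(\lambda)\ge\frac{|b^Tv|A(\lambda)\lambda^{1-n}}{11n}.$$

Together with (6), this proves (5). □

## 4. Termination of Lemke's method with a learned covering vector

The algorithm keeps a polytope $K$ of candidate vectors and an iteration limit $N$. Put $\eta=1/(16n^2)$ and $\delta=\frac12H^{-9n}$.

**Algorithm 12.**

**Step 0.** (*Initialization.*) Set $N=1$ and $K=[0,1]^n$.

**Step 1.** (*Choice of coordinates.*) Compute $V$ for $K$ as in Proposition 2. If some entry of $V\mathbf 1$ is less than $\delta$, double $N$, reset $K=[0,1]^n$, and repeat this step.

**Step 2.** (*Pivoting.*) Draw $h\in[0,1)^n$ and $\xi\in[1,2)^n$ independently and uniformly from the grid $H^{-3}\mathbb Z^n$. Run Lemke's method on LCP$(Hq+h,M)$ with covering vector $g=V\xi$ for at most $N$ iterations. If it stops with a complementary basis $B$, return the basic solution of $w-Mz=q$ determined by $B$.

**Step 3.** (*Cutting.*) Choose one of the $N$ iterations uniformly at random. Let $a$ be the normal of the wall at which it started. Let $\tau$ be the integer power of two with $\eta|a^Tg|\le\tau<2\eta|a^Tg|$. Replace $K$ by

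$$K'=\{y\in K:|a^Ty|\le\tau\}$$

and go to Step 1.

*Remark 13.* Up to a scalar, $a$ is the $z_0$-row of the inverse basis, so the cut can be read from the tableau. The bound $\tau$ is taken to be a power of two to keep the description of $K$ short.

A *trial* is the part of the computation with a fixed value of $N$. It *fails* if it ends by doubling $N$. A *round* is one execution of Step 2, together with the cut that may follow it.

**Lemma 14.** *Any pair returned by Algorithm 12 solves LCP$(q,M)$. Each trial has at most $23n^2L$ rounds, and takes time at most $N$ times a polynomial in the input length.*

*Proof.* Suppose $B^{-1}(Hq+h)\ge0$ but $(B^{-1}q)_k<0$. By integrality, $(B^{-1}Hq)_k\le-H/|\det B|$. The bound on minors gives $(B^{-1}h)_k<H/|\det B|$, a contradiction. This proves the first claim.

Next we show that each cut reduces the volume of $K$ by a constant factor. Let $\omega=\max_{y\in K}|a^Ty|$. After changing the sign of $a$ if necessary, choose $y^*\in K$ with $a^Ty^*=\omega$. Since $|a^Tg|\le2n\omega$, we have $\tau<\omega/(4n)$. The set

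$$\Big(1-\frac1{2n}\Big)K'+\frac1{2n}\,y^*$$

lies in $K$ and has at least half the volume of $K'$. On it, $a^Ty\ge\omega/(2n)-\tau>\tau$, so it is disjoint from $K'$. Thus $\operatorname{vol}K'\le\frac23\operatorname{vol}K$.

On the other hand, $K$ cannot become too small. The chosen wall is crossed at some $\lambda\le H^2/\delta$, and $\lambda a^Tg=-a^T(Hq+h)$ is a nonzero multiple of $H^{-3}$. Hence

$$\tau\ge\eta\delta H^{-5}\ge H^{-9n-6}.$$

Since $\|a\|_1<H$, the polytope $K$ always contains the cube $[0,H^{-9n-7}]^n$. A trial therefore makes at most $n(9n+7)L/\log_2(3/2)<22n^2L$ cuts.

It follows that $K$ is full-dimensional and is described by polynomially many inequalities of polynomial length. So $V$, $g$ and all tableaux have polynomial length, and Step 1, Step 3 and each pivot take polynomial time. □

The algorithm always terminates, because a run with $N\ge H$ cannot be interrupted. We now bound its expected running time, first in terms of crossings.

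**Theorem 15.** *Let $M\in\overline{\mathbf Q}$ and $q$ be integral, and suppose that a $t$-good random vector exists. Then Algorithm 12 solves LCP$(q,M)$ with an expected number of $O\big((t+1)n^8L^3\big)$ Lemke iterations. Its expected running time is at most $t+1$ times a polynomial in the input length.*

*Proof.* Let $\tilde p$ be the vector of Proposition 10, drawn independently of all random choices of the algorithm. It is used only in the analysis.

Consider a trial with limit $N$. At its start, $\tilde p\in K$. As long as $\tilde p\in K$, we have $\tilde p=Vv$ with $\|v\|_\infty\le2$. Since $V\ge0$, this gives $V\mathbf 1\ge\tilde p/2\ge\delta\mathbf 1$. The trial can thus fail only if some cut removes $\tilde p$.

Condition on the history of the algorithm up to the start of a round. This fixes $K$ and $V$, and leaves the distribution of $\tilde p$ unchanged. If $\tilde p\in K$, let $Y$ be the number of walls crossed by $(Hq+h,g)$ whose normals satisfy $|a^T\tilde p|\ge\eta|a^Tg|$. If $\tilde p\notin K$, let $Y=0$.

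A cut can remove $\tilde p$ only if it uses one of these $Y$ walls. Step 3 chooses uniformly among $N$ distinct crossed walls. So this round removes $\tilde p$ with probability at most $\mathbb EY/N$.

To bound $\mathbb EY$, regard $(h,\xi)$ as the rounding of a continuous uniform vector. For fixed $\tilde p$, the value of $Y$ is decided by the signs of the test functions and of the functions $|a^T\tilde p|\pm\eta a^TV\xi$. There are at most $3H$ of these, each affine in every coordinate of $(h,\xi)$. By Lemma 8, passing to the continuous vector changes $\mathbb EY$ by at most $H\cdot3H\cdot2n/H^3<1$.

For each value $\tilde p\in K$, apply Proposition 11 with $d=\tilde p$, $x=Hq$, and the set of all walls. Then average over $\tilde p$. Including the values outside $K$ only increases the bound, so

$$\mathbb EY\le2+\frac{11n}{\eta}\int_{H^{-2}}^{H^2/\delta}\mathbb E\,c(Hq+\lambda V\zeta+h,\ \tilde p)\,\frac{d\lambda}{\lambda}.$$

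The point $Hq+\lambda V\zeta$ is at least $-H^2\mathbf 1$ and is independent of $(h,\tilde p)$. The expectation under the integral is therefore at most $t+1$, and

$$\mathbb EY\le2+176\,n^3(t+1)\ln\big(2H^{9n+4}\big)=O\big((t+1)n^4L\big).$$

Summing over at most $23n^2L$ rounds, the trial fails with probability $O\big((t+1)n^6L^2\big)/N$. Hence there is a power of two $N_0=O\big((t+1)n^6L^2\big)$ such that each trial with $N\ge N_0$ fails with probability at most $1/4$.

Trials use independent random choices. The expected sum of their limits is thus at most

$$N_0+\sum_{k\ge0}4^{-k}2^kN_0=3N_0.$$

Both assertions now follow from Lemma 14. □

For $P_0$-matrices, crossings and iterations agree, and we obtain the main result.

**Theorem 16.** *For every rational $M\in\mathbf P_0\cap\overline{\mathbf Q}$ and every rational $q$, Algorithm 12, applied after clearing denominators, solves LCP$(q,M)$ in expected time at most $T(M)+1$ times a fixed polynomial in the input length.*

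*Proof.* Choose a random vector $p$ with $\mathbb E\,\nu(y,p)\le T(M)+1$ for all $y$. For each $x$ and each value of $p$, the point $x+h$ is almost surely generic for $p$. Lemma 6 and Fubini's theorem give

$$\mathbb E\,c(x+h,p)=\mathbb E\,\nu(x+h,p)\le T(M)+1.$$

So $p$ is $(T(M)+1)$-good, and Theorem 15 applies. □

One special case concerns the matrices of [3, Theorem 17]. We do not give the verification procedure asked for there, but none is needed to solve the LCP.

**Corollary 17.** *Suppose that a rational matrix $M$ has an ENS vector, and that all its principal pivot transforms have nonnegative diagonals. Then Algorithm 12 solves LCP$(q,M)$ in expected polynomial time for every rational $q$.*

*Proof.* By Theorems 3 and 16, it suffices to show that $M\in\mathbf P_0$. Otherwise let $\gamma$ be a minimal set with $\det M_{\gamma\gamma}<0$. For an ENS vector $p$, write $p_\gamma=M_{\gamma\gamma}y$ with $y\ge0$. Choose $i\in\gamma$ with $y_i>0$, and put $\alpha=\gamma\setminus\{i\}$. By (2),

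$$a(\alpha,i)^Tp=y_i\det M_{\gamma\gamma}. \tag{7}$$

This is nonzero, so $(M_{\alpha\alpha},p_\alpha)$ has full row rank. Since $p_\alpha\in\operatorname{pos}M_{\alpha\alpha}$, the matrix $M_{\alpha\alpha}$ is nonsingular. Its determinant is positive by minimality. The principal pivot transform on $\alpha$ then has the negative diagonal entry $\det M_{\gamma\gamma}/\det M_{\alpha\alpha}$, a contradiction. □

## 5. A relaxed $n$-step property

The $n$-step property asks one vector to serve all indices at once. We now allow each index its own vector, provided that these vectors are comparable. The good covering vector will be a random combination of them, which the algorithm never has to construct.

**Definition 18.** Let $\kappa\ge1$. A matrix $M\in\mathbf P_0\cap\overline{\mathbf Q}$ belongs to the class $\mathbf N(\kappa)$ if there are vectors $p^1,\dots,p^n\ge0$ with positive sum such that

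$$|a(\alpha,i)^Tp^j|\le\kappa\,a(\alpha,i)^Tp^i\qquad\text{for all }\alpha,\ \text{all }i\notin\alpha,\ \text{and all }j. \tag{8}$$

A $P_0$-matrix with an ENS vector $p$ lies in $\mathbf N(1)$: take every $p^j=p$ and use the identity (7).

Every $P$-matrix lies in some $\mathbf N(\kappa)$. Indeed, with the unit vectors as the $p^j$, condition (8) says that the entries of $M_{i\alpha}M_{\alpha\alpha}^{-1}$ are bounded by $\kappa$ in absolute value. For example,

$$\begin{bmatrix}1&2&0\\0&1&2\\2&0&1\end{bmatrix}\in\mathbf N(4).$$

This matrix has no ENS vector, since one would have to satisfy $p_1\ge2p_2\ge4p_3\ge8p_1$.

**Theorem 19.** *For rational $M\in\mathbf N(\kappa)$ and rational $q$, Algorithm 12 solves LCP$(q,M)$ in expected time at most $\kappa$ times a polynomial in the input length. Neither $\kappa$ nor the vectors $p^j$ need to be known.*

*Proof.* By Theorem 15, it suffices to exhibit an $O(\kappa n^5L)$-good random vector. We may assume that $\kappa$ is an integer. We may also assume $\kappa\le H$, since every positive vector is $H$-good.

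Condition (8), together with $p^j\ge0$ and $\sum_jp^j\ge\mathbf 1$, is a feasible linear system in $n^2$ unknowns. Its coefficients are integers bounded by $2H^2$, so it has a solution with entries at most $H^{3n^2}$. After scaling, the matrix $V=(p^1,\dots,p^n)$ has entries in $[0,1]$ and satisfies $V\mathbf 1\ge H^{-3n^2}\mathbf 1$.

Let $\mathcal W_i$ be the set of walls $W(\alpha,i)$ with a given index $i$. We claim that

$$c_{\mathcal W_i}(y,p^i)\le1\qquad\text{whenever }y\text{ is generic for }p^i. \tag{9}$$

For such $y$, the crossings persist as nondegenerate crossings for the $P$-matrix $M_\varepsilon$. Expanding (2) shows that the normals for $M_\varepsilon$ are

$$a_\varepsilon(\alpha,i)=\sum_{\beta\subseteq\alpha}\varepsilon^{|\alpha\setminus\beta|}\,a(\beta,i).$$

Hence $a_\varepsilon(\alpha,i)^Tp^i\ge0$ by (8).

Let $u(\lambda)=w_i-z_i$ at the solution of LCP$(y+\lambda p^i,M_\varepsilon)$. On a linear piece where the basic $z$-variables are indexed by $\gamma$, Cramer's rule gives the slope of $u$ as

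$$\frac{a_\varepsilon(\gamma\setminus\{i\},i)^Tp^i}{\det(M_\varepsilon)_{\gamma\gamma}}\ \ge0.$$

So $u$ is nondecreasing. At a nondegenerate crossing of the wall labelled $(\alpha,i)$, we have $u=0$. The neighbouring pieces have $\gamma=\alpha$ or $\gamma=\alpha\cup\{i\}$, so both have positive slope. This zero of $u$ is therefore its only zero, and $\alpha$ is the support of $z$ there. This proves (9).

Now let $g=V\xi$, with $\xi$ uniform on $[1,2]^n$. By (8), each wall in $\mathcal W_i$ satisfies $|a^Tg|\le2n\kappa\,a^Tp^i$. Apply Proposition 11 to $\mathcal W_i$ with $d=p^i$, $\eta=1/(2n\kappa)$ and $\delta=H^{-3n^2}$; that proposition does not require $V$ to be nonsingular. Condition (4) then holds for every wall in $\mathcal W_i$. Using (9) and summing over $i$, we obtain

$$\mathbb E\,c(x+h,g)\le n\Big(1+22n^2\kappa\ln H^{3n^2+4}\Big)=O(\kappa n^5L)$$

for all $x\ge-H^2\mathbf 1$, as required. □

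These results do not give a polynomial bound on $T(M)$ for general $P$-matrices, and Algorithm 12 is randomized and only weakly polynomial in its overhead. Outside $\mathbf P_0$, a ray may cross walls that Lemke's method never visits. There we have proved only the bound in terms of crossings, Theorem 15. Whether Theorem 16 holds for all completely-$Q$ matrices, and whether it has a deterministic version, are left open.
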